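\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\SetKwInput{Input}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\hH}{\hat{\mathcal H}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\sT}{\mathsf T}
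\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Hamiltonian Monte Carlo for analytic logconcave sampling:\\ long steps without energy drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metropolis-adjusted Hamiltonian Monte Carlo (HMC) with the leapfrog integrator and long, random integration times samples a $d$-dimensional Gaussian of condition number $\kappa$ with $\tO(\sqrt\kappa\,d^{1/4})$ gradient queries. We prove that from a warm start the same algorithm has the same complexity on a large class of analytic logconcave distributions. The class contains Bayesian logistic regression with an arbitrary design matrix, and convex lattice models with analytic interactions. On these targets the previous bounds for leapfrog HMC grow at least as $\kappa^{3/4}$ in the worst case, and it is known that without some regularity assumption the rate $\sqrt\kappa$ is false. For strongly logconcave targets in the class, we also show that unadjusted leapfrog HMC produces the warm start with $\tO(\sqrt{\kappa d})$ queries.

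The main tool is a backward error analysis that works in high dimension. It shows that a step size of order $d^{-1/4}$, up to logarithms, keeps the energy error bounded, and that the length of the trajectory enters only through those logarithms.
\end{abstract}

\section{Introduction and main result}

Hamiltonian Monte Carlo (HMC) \cite{DKPR87,Nea11} samples from a density $\pi\propto e^{-f}$ on $\R^d$. It draws a Gaussian velocity, follows Newton's equations with the leapfrog integrator, and accepts or rejects the endpoint according to the error in the energy. Its appeal is that one trajectory can cross the whole distribution. When the condition number $\kappa$ is large, such a trajectory lasts for about $\sqrt\kappa$ periods of the fastest oscillation. The method is therefore only as good as the ability of the integrator to conserve energy for a long time in high dimension.

Apers, Gribling and Szil\'agyi \cite{AGS22} analyzed the Gaussian case. They proved that long and random integration times give a sampler with $\tO(\sqrt\kappa\,d^{1/4})$ gradient evaluations, and they asked whether the dependence $\sqrt\kappa$ extends to logconcave distributions. Their proof rests on a special property of quadratic $f$: the integrator exactly conserves a modified Hamiltonian, so the energy error does not accumulate at all. For other targets, the existing analyses of HMC add up the errors of the individual steps. The step size must then shrink polynomially with the length of the trajectory, and part of the speedup is lost.

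We show that this loss does not occur when $f$ is analytic. Our assumption (Definition~\ref{def:analytic}) is that the bound $\|\nabla^2f\|\le\beta$ remains valid in a complex tube around $\R^d$. The tube is described by two numbers $\omega,\ell\ge1$, which are its inverse thickness along a Gaussian vector and along the worst unit vector. The target does not have to be close to a Gaussian or to a product distribution.

\begin{theorem*}[informal version of Theorems~\ref{thm:warm} and~\ref{thm:main}]
Let $\pi$ be an analytic logconcave distribution with condition number $\kappa$. From a warm start, Metropolis-adjusted leapfrog HMC with a uniformly random integration time reaches total variation distance $\eps$ from $\pi$ using\footnote{The notation $\tO(\cdot)$ hides polylogarithmic factors in $d,\kappa,\omega,\ell,1/\eps$ and the warmness. The formal statements display them.}
\[
\tO\big(\sqrt\kappa\,(\sqrt\omega\,d^{1/4}+\omega)\big)
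\]
gradient evaluations. If $\pi$ is strongly logconcave, then unadjusted leapfrog HMC provides the warm start using $\tO(\ell\sqrt{\kappa d})$ gradient evaluations.
\end{theorem*}

For logistic regression with a Gaussian prior and $m$ arbitrary data points, we have $\ell=O(1)$ and $\omega=O(\sqrt{\log 2m})$. The same holds for a lattice model with $m$ analytic interaction terms (Example~\ref{ex:ridge}). Up to logarithms the two bounds then read
\[
\sqrt\kappa\,d^{1/4}\quad\text{from a warm start},\qquad\qquad \sqrt{\kappa d}\quad\text{for the one-time burn-in}.
\]
The first is the Gaussian bound, and it is attained by the Metropolis-adjusted chain of \cite{AGS22} without modification.

Behind it is a statement about the integrator alone, Theorem~\ref{thm:energy}. From a random initial condition, the energy error stays below a small constant during $N$ leapfrog steps of size
\[
h\approx\frac{1}{\sqrt\beta\,(\sqrt\omega\,d^{1/4}+\omega)\,\log^3(dN)} .
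\]
Thus the usual $d^{-1/4}$ tuning rule remains valid for very long trajectories of nonlinear, fully coupled systems.

\subsection{Background and prior work}

The scaling $d^{1/4}$ was established for product distributions and bounded integration times by Beskos et al.~\cite{BPRSS13}. Chen, Gatmiry and Jiang \cite{CGJ23} proved the bound $\tO(\kappa d^{1/4})$ from a warm start, using short trajectories, for targets whose Hessian is $O(\beta^{3/2})$-Lipschitz in Frobenius norm. Zhang, Altschuler and Chewi \cite{ZAC26} construct warm starts under an assumption of this type. Lee, Shen and Tian \cite{LST21} showed that with a fixed integration time the relaxation time corresponds to $\tOm(\kappa\sqrt d)$ gradient evaluations, already for Gaussians. In high dimension no algorithm improves on $\sqrt\kappa$ for Gaussians, up to logarithms \cite{CDLLN23}.

For the \emph{exact} Hamiltonian flow, random integration times \cite{BS17} are known to give the accelerated rate on strongly logconcave targets, both in $L^2$ \cite{LW22,EL24} and in relative entropy \cite{MSWW26}. The difficulty lies in the discretization.

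The closest results are those of Bou-Rabee and of Oberd\"orster. Suppose that $f$ is $\alpha$-strongly convex with $L_H$-Lipschitz Hessian. Bou-Rabee \cite{Bou26b} proved that the chain studied here mixes from a warm start with $\tO(\sqrt{\kappa d}+\sqrt{L_H}(d/\alpha)^{3/4})$ gradient evaluations. Building on \cite{Bou26a}, Oberd\"orster \cite{Obe26} obtained $\tO((\sqrt\kappa+\sqrt{L_H}\alpha^{-3/4})d^{1/4})$ for an adjusted kinetic Langevin chain, with $L_H$ measured in Frobenius norm. These bounds scale as $\sqrt\kappa$ only if $L_H=O(\beta^{3/2}/\sqrt\kappa)$, so the nonlinearity has to fade as $\kappa$ grows. In our examples $L_H$ can be of order $\beta^{3/2}$, and then the bounds are $\kappa^{3/4}d^{3/4}$ and $\kappa^{3/4}d^{1/4}$. Bou-Rabee \cite[Thm.~2]{Bou26b} also showed that for every prescribed step size there is a target with discontinuous Hessian on which the chain needs $\tOm(\kappa^{2/3})$ evaluations. Some regularity assumption is therefore necessary.

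Samplers of a different kind, based on proximal steps and reflections, attain $\tO(\sqrt\kappa\,d^{1/4})$ from a warm start without analyticity \cite{CCLZ26,YGC26}. Our warm-start theorem does not improve on their query count. It shows that standard leapfrog HMC achieves it. Without a warm start, the general bound with dependence $\sqrt\kappa$ recorded in \cite[Table~1]{ZS26} is $\tO(\sqrt\kappa\,d)$. Theorem~\ref{thm:main} improves on this by a factor $\sqrt d$ for analytic targets with $\ell=O(1)$.

It is classical that symplectic integrators nearly conserve the energy of an analytic system for exponentially long times \cite{BG94,HLW06}. Those theorems require one step to move the state by less than the radius of analyticity. In the Euclidean norm this means $h\lesssim d^{-1/2}$, and the resulting bound $O(h^2d)$ on the energy error is also too weak when $h\approx d^{-1/4}$. Our modified Hamiltonian is built from finite differences along the numerical orbit, an idea due to Skeel and Hardy \cite{SH01}. The estimates for it in high dimension are the new ingredient.

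\subsection{Organization and proof overview}

Section~\ref{sec:prelim} defines the class of targets and collects standard facts. In Section~\ref{sec:modified} we construct a modified Hamiltonian $\hH$. Its change in one step is exactly the error in the chain rule for a difference quotient of high order. We show that this error is exponentially small, by proving that the polynomial interpolating the orbit stays inside the complex tube. We also show that $\hH$ and the true Hamiltonian differ by two explicit second-order terms and a remainder of order $h^4d$.

In Section~\ref{sec:unadjusted} we treat the unadjusted chain. We view the leapfrog orbit as a spline that solves Newton's equations with a slightly misplaced force, and we prove an entropy contraction by optimal transport. This follows the approach of \cite{Lu26,MSWW26,Bou26a}, in a form that needs only one transport map.

Section~\ref{sec:adjusted} treats the adjusted chain. The second-order terms have size $h^2d$, but they fluctuate only by $h^2\sqrt d$, however large $\kappa$ is. This gives long-time conservation of energy. It remains to deduce mixing, although the numerical and exact trajectories may separate long before they end. We use the solution of a Poisson equation as a test function, as in hypocoercivity \cite{DMS15,LW22,EL24}, and compare it with the exact flow for a single step only.

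\section{Problem definition and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $c,C$ and the notation $O(\cdot)$ refer to positive universal constants, which may change from line to line.

\subsection{Analytic logconcave sampling}

We are given query access to a convex function $f$ and to $\nabla f$, and we want to sample from $\pi\propto e^{-f}$. A distribution $\rho$ is \emph{$M$-warm} if $\rho\le M\pi$.

\begin{definition}\label{def:analytic}
Let $\|\cdot\|_*$ be a seminorm on $\R^d$. The function $f$ is \emph{$(\beta,\|\cdot\|_*)$-analytic} if it extends holomorphically to the tube $\{x+\mathrm iy: x,y\in\R^d,\ \|y\|_*<1\}$ and satisfies $\|\nabla^2f\|\le\beta$ there. With $\xi\sim\cN(0,I_d)$, we set
\[
\omega=\max\Big\{1,\frac{\E\|\xi\|_*}{\sqrt\beta}\Big\},\qquad
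\ell=\max\Big\{1,\max_{|y|=1}\frac{\|y\|_*}{\sqrt\beta}\Big\}.
\]
\end{definition}

We have $\omega\le\ell\sqrt d$. Bounding $\|\xi\|_*$ from below by the absolute value of one linear functional gives $\ell\le2\omega$. The algorithms use the numbers $\omega$ and $\ell$, but not the seminorm.

Throughout, $f$ is convex and $(\beta,\|\cdot\|_*)$-analytic, and $\pi$ satisfies the Poincar\'e inequality
\[
\Var_\pi(\varphi)\le\alpha^{-1}\,\E_\pi|\nabla\varphi|^2
\]
for a given $0<\alpha\le\beta$. We put $\kappa=\beta/\alpha$. The inequality holds if $f$ is $\alpha$-strongly convex. Strong convexity itself is assumed only in Section~\ref{sec:unadjusted} and Theorem~\ref{thm:main}.

\begin{example}\label{ex:ridge}
Let $f(x)=\frac12x^\top Px+\sum_{j=1}^m\phi_j(\ip{a_j}{x})$ with $P\succeq0$. Suppose that each $\phi_j$ is convex on $\R$ and holomorphic in the strip $|\mathrm{Im}\,s|<1$, with $|\phi_j''|\le b$ there. Let $\mathbf A$ be the matrix with rows $a_j$, so that $\nabla^2f=P+\mathbf A^\top\mathrm{diag}(\phi_j'')\mathbf A$. Then Definition~\ref{def:analytic} holds with
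\[
\beta=\|P\|+b\|\mathbf A\|^2,\qquad\|y\|_*=\max_j|\ip{a_j}{y}|.
\]
Since $|a_j|\le\|\mathbf A\|$, we get $\ell^2\le\max\{1,1/b\}$ and $\omega^2\le\max\{1,2\log(2m)/b\}$.

For logistic regression, $\phi_j''(s)=1/(4\cosh^2(s/2))$, and $b=1/3$ is admissible. The value on the real line is $1/4$, so our $\beta$ is within a factor $4/3$ of the usual smoothness constant. For a lattice model on any graph, the $\ip{a_j}{x}$ are field values or differences along edges. A typical interaction is $\phi(s)=(s^2+\cos s)/2$, with $b=2$.
\end{example}

If $f$ has no such structure and is merely analytic in a Euclidean tube of radius $\beta^{-1/2}$, then $\ell=1$ and $\omega\le\sqrt d$. Both of our bounds are then $\tO(\sqrt{\kappa d})$.

Replacing $f(x)$ by $f(x/\sqrt\beta)$ multiplies times and step sizes by $\sqrt\beta$, and does not change $\kappa$, $\omega$ or $\ell$. \emph{Except in the statements of Theorems~\ref{thm:warm} and~\ref{thm:main}, we therefore assume $\beta=1$.} We also assume $\min f=0$. Cauchy's estimate gives, for real $x,v,t$,
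\begin{equation}\label{eq:cauchy}
\|\partial_t^k\,\nabla^2f(x+tv)\|\le k!\,\|v\|_*^k .
\end{equation}

\subsection{Standard facts}\label{sec:facts}

Let $\nu\propto e^{-U}$ be a probability density with $U$ smooth and convex.
\begin{enumerate}
\item[(F1)] \emph{Brascamp--Lieb inequality} \cite{BGL14}. If $\nabla^2U\succ0$, then $\Var_\nu(\varphi)\le\E_\nu\ip{\nabla\varphi}{(\nabla^2U)^{-1}\nabla\varphi}$.
\item[(F2)] \emph{Poincar\'e constants} \cite{BGL14}. They are subadditive under convolution. Under a distribution with Poincar\'e constant at most $1$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct}$.
\item[(F3)] \emph{Bochner's formula} \cite{BGL14,CFM04}. Let $\cL_\nu w=\Delta w-\ip{\nabla U}{\nabla w}$, with $\nabla^2U$ bounded. For Schwartz functions $w$,
\[
\E_\nu(\cL_\nu w)^2=\E_\nu\|\nabla^2w\|_F^2+\E_\nu\ip{\nabla w}{\nabla^2U\,\nabla w}.
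\]
The functions $\cL_\nu w$ with $w\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$. If $\nu$ has Poincar\'e constant $C_P$, then $\Var_\nu(w)\le C_P^2\,\E_\nu(\cL_\nu w)^2$.
\item[(F4)] \emph{Gaussian concentration} \cite{Ver18}. Let $\xi\sim\cN(0,I_d)$ and $L\ge1$. A $1$-Lipschitz function of $\xi$ is within $\sqrt{2L}$ of its mean with probability at least $1-2e^{-L}$. If $\|S\|\le1$, then $|\xi^\top S\xi-\mathrm{tr}\,S|\le C(\sqrt{dL}+L)$ with the same probability.
\item[(F5)] \emph{Optimal transport} \cite{McC97,Vil03}. Let $\rho,\rho'$ be densities with finite second moments, with $\rho'$ supported in the ball $\{|y|\le r\}$. There is a convex $r$-Lipschitz function $\psi$ on $\R^d$ such that $\nabla\psi$ maps $\rho$ to $\rho'$. Its Alexandrov Hessian satisfies $\rho=\rho'(\nabla\psi)\det\nabla^2\psi$, $\rho$-almost everywhere. If $U$ is $\alpha$-strongly convex, then $\frac12W_2^2(\rho,\nu)\le\alpha^{-1}\KL(\rho\|\nu)$, where $W_2$ is the Wasserstein distance and $\KL$ the relative entropy.
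\end{enumerate}

\subsection{Hamiltonian dynamics and leapfrog integrator}

Write $z=(x,v)$ and $\cH(z)=f(x)+\frac12|v|^2$, and let $\mu=\pi\otimes\cN(0,I_d)\propto e^{-\cH}$. The exact flow $\dot x=v$, $\dot v=-\nabla f(x)$ preserves $\cH$ and $\mu$. The leapfrog map $\Phi$ with step size $h$ generates an orbit $z_n=(x_n,v_n)=\Phi^n(z)$, $n\in\Z$. With $f_n=f(x_n)$ and $g_n=\nabla f(x_n)$, it is given by
\[
x_{n+1}=x_n+hv_n-\tfrac{h^2}2g_n,\qquad v_{n+1}=v_n-\tfrac h2(g_n+g_{n+1}).
\]
The map $\Phi$ preserves volume, and changing the sign of $v$ reverses the orbit. Each step costs one new gradient. The half-step velocities $q_n=(x_{n+1}-x_n)/h$ satisfy
\begin{equation}\label{eq:lf}
q_n-q_{n-1}=-hg_n,\qquad q_n+q_{n-1}=2v_n .
\end{equation}

\section{A modified Hamiltonian}\label{sec:modified}

This section is deterministic. Fix an integer $p\ge2$ and numbers $V\ge1$ and $W\ge\ell$. Set $R=16p^2$, and assume that
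\begin{equation}\label{eq:theta}
\theta:=R^2h^2\,W(W+V)\le\frac1{100}.
\end{equation}
In particular $Rh\le RhW\le1/10$. We call $z=(x,v)$ \emph{regular} if
\[
|v|\le V,\qquad|\nabla f(x)|\le V,\qquad\|v\|_*\le W .
\]
In equilibrium $V$ will be about $\sqrt d$, $W$ about $\omega$, and $p$ logarithmic.

\subsection{Construction}

The central difference coefficients $c_j=\frac{(-1)^{j+1}p!^2}{j(p-j)!(p+j)!}$ satisfy
\begin{equation}\label{eq:cd}
P'(0)=\sum_{j=1}^pc_j\big(P(j)-P(-j)\big)
\end{equation}
for all polynomials $P$ of degree at most $2p$. Note that $|c_j|\le1/j$ and $\sum_j2jc_j=1$. The error in the chain rule for this difference quotient is
\[
e(z_n)=\sum_{j=1}^pc_j\big(f_{n+j}-f_{n-j}-\ip{g_n}{x_{n+j}-x_{n-j}}\big).
\]

For $i\ge0$ we index the products of half-step velocities by their midpoint in time, by setting $C_i(m+\frac{i+1}2)=\ip{q_m}{q_{m+i}}$. For a sequence $u$ and a positive integer or half-integer $a$, let
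\[
\sT_au(n)=\tfrac12u(n-a)+u(n-a+1)+\dots+u(n+a-1)+\tfrac12u(n+a),
\]
and let $\sT_0u=0$. The weights in $\sT_a$ add up to $2a$. Viewing $(f_n)$ as a sequence, we define
\begin{equation}\label{eq:hH}
\hH(z_n)=\sum_{j=1}^pc_j\Big(\sT_jf(n)+\sum_{i=0}^{j-1}\big(\sT_{(i+1)/2}C_i(n)-\sT_{i/2}C_{i+1}(n)\big)\Big).
\end{equation}
Both $e$ and $\hH$ are functions of $z_n$, and they involve only the positions $x_{n-p},\dots,x_{n+p}$. They are used only in the analysis.

\begin{lemma}\label{lem:telescope}
Along every orbit, $\hH(z_{n+1})-\hH(z_n)=\frac12\big(e(z_n)+e(z_{n+1})\big)$.
\end{lemma}
\begin{proof}
Put $[u]_a(n)=u(n+a)-u(n-a)$. By \eqref{eq:lf},
\[
-\ip{g_n}{x_{n+j}-x_{n-j}}=\sum_{i=0}^{j-1}\ip{q_n-q_{n-1}}{q_{n+i}+q_{n-1-i}}
=\sum_{i=0}^{j-1}\big([C_i]_{(i+1)/2}(n)-[C_{i+1}]_{i/2}(n)\big).
\]
So $e(z_n)$ is the expression \eqref{eq:hH} with each $\sT_au$ replaced by $[u]_a$. The claim now follows from the identity $\sT_au(n+1)-\sT_au(n)=\frac12([u]_a(n)+[u]_a(n+1))$.
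\end{proof}

\subsection{The drift is exponentially small}

\begin{lemma}\label{lem:drift}
If $z$ is regular, then $|g_n|\le2V$ for $|n|\le p$, and $|e(z)|\le V^2e^{-5p}$.
\end{lemma}
\begin{proof}
For $0\le k\le2p$ let $S_k=\{-\lfloor k/2\rfloor,\dots,\lceil k/2\rceil\}$ and $\Pi_k(t)=\prod_{n\in S_k}(t-n)$. Let $X_k$ be the polynomial of degree at most $k$ with $X_k(n)=x_n$ on $S_k$. We prove by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
|X_k(t)-x-thv|\le4R^2h^2V\qquad\text{for complex }|t|\le R .
\end{equation}
By \eqref{eq:theta}, this bound implies $\|\mathrm{Im}\,X_k(t)\|_*\le RhW+4\ell R^2h^2V<1$. So $X_k(t)$ lies in the tube. As the tube is convex, it also implies
\begin{equation}\label{eq:ind2}
|X_k(t)-x|\le V,\qquad|\nabla f(X_k(t))|\le2V .
\end{equation}
These consequences are trivial for $X_0=x$.

We have $|X_1(t)-x-thv|\le Rh^2V/2$, which starts the induction. For $k\ge2$, Newton's formula gives $X_k-X_{k-1}=x[S_k]\,\Pi_{k-1}$, where the brackets denote a divided difference. The second difference of $(x_n)$ is $-h^2g_n$, and the interior points of $S_k$ form $S_{k-2}$. Moreover $g_n=\nabla f(X_{k-2}(n))$ on $S_{k-2}$. Hermite's integral formula therefore yields
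\[
x[S_k]=-\frac{h^2}{k(k-1)}\,g[S_{k-2}]=-\frac{h^2}{k(k-1)}\cdot\frac1{2\pi\mathrm i}\oint_{|s|=R}\frac{\nabla f(X_{k-2}(s))}{\Pi_{k-2}(s)}\,ds .
\]
Using \eqref{eq:ind2} for $k-2$, we find for $|t|\le R$ that
\[
|X_k(t)-X_{k-1}(t)|\le\frac{2h^2VR}{k(k-1)}\cdot\frac{(R+p)^k}{(R-p)^{k-1}}\le\frac{3R^2h^2V}{k(k-1)},
\]
because $\big(\frac{R+p}{R-p}\big)^{2p}\le e^{4/15}<\frac32$. Since $\sum_{k\ge2}\frac1{k(k-1)}=1$, summing these increments proves \eqref{eq:ind}.

The bound on $g_n$ is \eqref{eq:ind2} with $k=2p$ and $t=n$. Next, $F(t)=f(X_{2p}(t))-f(x)$ is holomorphic on $|t|\le R$, and $|F|\le2V^2$ there. Let $P$ be its interpolating polynomial on $S_{2p}$. Applying \eqref{eq:cd} to $P$ and to $X_{2p}$ shows that $e(z)=P'(0)-F'(0)$. By Hermite's formula for the interpolation error,
\[
|e(z)|=\Big|\frac{\Pi_{2p}'(0)}{2\pi\mathrm i}\oint_{|s|=R}\frac{F(s)}{s\,\Pi_{2p}(s)}\,ds\Big|\le\frac{2V^2\,p!^2}{(R-p)^{2p+1}}\le V^2\,15^{-2p}\le V^2e^{-5p}.\qedhere
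\]
\end{proof}

\subsection{Comparison with the Hamiltonian}

Define
\[
A(z)=\ip{v}{\nabla^2f(x)v},\qquad B(z)=|\nabla f(x)|^2 .
\]
A remainder of order $h^3V^2$ would be too large for us. The next lemma uses the symmetry of \eqref{eq:hH} in time to remove it.

\begin{lemma}\label{lem:expand}
There are numbers $a,b=O(p^4)$, depending only on $p$, such that for regular $z$,
\begin{align}
\hH(z)&=\cH(z)+h^2\big(aA(z)+bB(z)\big)+O(\theta^2),\label{eq:exp1}\\
\cH(z_1)+\cH(z_{-1})&=2\cH(z)+O(\theta^2).\label{eq:exp2}
\end{align}
\end{lemma}
\begin{proof}
Put $\tau=ph$ and $g=g_0$, and let $0\le m\le p$. Note that $\tau W\le1$ and $W\ge1$.

\emph{Positions and gradients.} Write $x_{\pm m}=x\pm mhv+s_{\pm m}$. The leapfrog recursion gives
\begin{equation}\label{eq:s}
s_{\pm m}=-\frac{m^2h^2}2g-h^2\sum_{i=1}^{m-1}(m-i)(g_{\pm i}-g).
\end{equation}
By Lemma~\ref{lem:drift}, $s_{\pm m}=O(\tau^2V)$. Hence $g_{\pm m}-g=O(\tau V)$, and then $s_m-s_{-m}=O(\tau^3V)$. Let $\bar g_{\pm m}=\nabla f(x\pm mhv)$. Taylor's formula and \eqref{eq:cauchy} give
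\begin{gather*}
\bar g_m+\bar g_{-m}=2g+O(\tau^2VW),\qquad\bar g_m-\bar g_{-m}=2mh\,\nabla^2f(x)v+O(\tau^3VW^2),\\
f(x+mhv)+f(x-mhv)=2f(x)+m^2h^2A+O(\tau^4V^2W^2).
\end{gather*}
We have $|g_{\pm m}-\bar g_{\pm m}|\le|s_{\pm m}|$. Furthermore, replacing $s_{-m}$ by $s_m$ costs $O(\tau^3V)$, so
\[
(g_m-\bar g_m)-(g_{-m}-\bar g_{-m})=\int_0^1\big(\nabla^2f(x+mhv+rs_m)-\nabla^2f(x-mhv+rs_m)\big)s_m\,dr+O(\tau^3V).
\]
By \eqref{eq:cauchy} this is $O(\tau^3VW)$. It follows that
\begin{equation}\label{eq:g}
g_m+g_{-m}=2g+O(\tau^2VW),\qquad g_m-g_{-m}=2mh\,\nabla^2f(x)v+O(\tau^3VW^2).
\end{equation}
Inserting the first estimate in \eqref{eq:s} gives $s_m+s_{-m}=-m^2h^2g+O(\tau^4VW)$.

\emph{Potential terms.} We have $f_{\pm m}=f(x\pm mhv)+\ip{\bar g_{\pm m}}{s_{\pm m}}+O(\tau^4V^2)$. The two inner products add up to
\[
\tfrac12\ip{\bar g_m+\bar g_{-m}}{s_m+s_{-m}}+\tfrac12\ip{\bar g_m-\bar g_{-m}}{s_m-s_{-m}}=-m^2h^2B+O(\tau^4V^2W).
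\]
Therefore
\begin{equation}\label{eq:pot}
\tfrac12(f_m+f_{-m})=f(x)+\tfrac12m^2h^2(A-B)+O(\tau^4V^2W^2).
\end{equation}

\emph{Kinetic terms.} By \eqref{eq:lf}, $q_m=v-\frac h2g-h\sum_{i=1}^mg_i$ and $q_{-1-m}=v+\frac h2g+h\sum_{i=1}^mg_{-i}$. For $q_m^\pm=\frac12(q_m\pm q_{-1-m})$, \eqref{eq:g} then gives
\[
q_m^+=v-\tfrac12m(m+1)h^2\,\nabla^2f(x)v+O(\tau^4VW^2),\qquad q_m^-=-(m+\tfrac12)hg+O(\tau^3VW).
\]
These formulas extend to negative indices through $m\mapsto-1-m$. So for $-p\le m,k<p$,
\begin{multline}\label{eq:kin}
\tfrac12\big(\ip{q_m}{q_k}+\ip{q_{-1-m}}{q_{-1-k}}\big)=\ip{q_m^+}{q_k^+}+\ip{q_m^-}{q_k^-}\\
=|v|^2-\tfrac12\big(m(m+1)+k(k+1)\big)h^2A+(m+\tfrac12)(k+\tfrac12)h^2B+O(\tau^4V^2W^2).
\end{multline}

\emph{Conclusion.} The weights of $\sT_a$ are symmetric, so $\hH(z)$ is a linear combination of the left sides of \eqref{eq:pot} and \eqref{eq:kin}. The potential terms have total weight $\sum_j2jc_j=1$, and the kinetic terms have total weight $\sum_jjc_j=\frac12$. The absolute values of all weights add up to $O(p^2)$. Since $p^2\tau^4V^2W^2\le\theta^2$, this proves \eqref{eq:exp1}.

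Finally, $v_1=\frac12(q_0+q_1)$ and $v_{-1}=\frac12(q_{-1}+q_{-2})$. Thus \eqref{eq:kin} gives $\frac12(|v_1|^2+|v_{-1}|^2)=|v|^2+h^2(B-A)+O(\theta^2)$. Together with \eqref{eq:pot} for $m=1$, this proves \eqref{eq:exp2}.
\end{proof}

\section{Unadjusted HMC}\label{sec:unadjusted}

In this section $f$ is $\alpha$-strongly convex, and we construct a warm start. We extend the leapfrog orbit to continuous time by the quadratic spline
\begin{equation}\label{eq:spline}
X(nh+\sigma)=x_n+\sigma v_n-\Big(\frac{\sigma^2}2+\frac{h^2}8\Big)g_n,\qquad|\sigma|\le h/2 .
\end{equation}
At time $(n+\frac12)h$, both adjacent pieces have value $\frac12(x_n+x_{n+1})$ and derivative $q_n$. So $X$ is continuously differentiable, and $\ddot X=-g_n$ on the $n$th piece.

\begin{algorithm}[H]
\caption{Markov kernel $\hat Q$ (unadjusted leapfrog HMC)}
\Input{$x\in\R^d$, step size $h$, time limit $T$}
Sample $v\sim\cN(0,I_d)$ and an exponential time $t$ with mean $2/\sqrt\alpha$\;
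Run the leapfrog integrator from $(x,v)$ and return $X(\min\{t,T\})$\;
\end{algorithm}

For the analysis we fix an energy level $E\ge d$ and modify the path. If $\cH(z)\le E$, the path follows \eqref{eq:spline} for $|t|\le T$, and it continues from $(X(\pm T),\dot X(\pm T))$ along the exact flow. If $\cH(z)>E$, it follows the exact flow from $z$ at all times. From now on $X$ denotes this modified path, and $\Psi_t(z)=(X(t),\dot X(t))$. Let $Q^\circ$ be the kernel that samples $v$ and $t$ as above and returns $X(t)$. It agrees with $\hat Q$ unless $t>T$ or $\cH(z)>E$.

\begin{lemma}\label{lem:cold-energy}
Let $V=3\sqrt{E+1}$ and $W=\ell V$. Suppose that $\theta$ and $(T/h+1)V^2e^{-5p}$ are below a sufficiently small constant. Then for every $t$, the image of $\mu$ under $\Psi_t$ is at most $4\mu$. For almost every $t$, we have $\ddot X(t)=-\nabla f(\tilde X)$ at some point $\tilde X$ with $|\tilde X-X(t)|\le1$.
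\end{lemma}
\begin{proof}
Let $\cH(z)\le E$. We have $|\nabla f|^2\le2f$ and $h\le1/10$. So $\cH(z_n)\le E+1$ implies that $z_n$ and $z_{n\pm1}$ are regular. At regular points $A,B\le V^2$, and \eqref{eq:exp1} gives $\hH-\cH=O(\theta)$. By induction on $|n|$, Lemmas~\ref{lem:telescope} and~\ref{lem:drift} show that for $|n|\le T/h+1$ the point $z_n$ is regular and
\[
|\cH(z_n)-\cH(z)|\le O(\theta)+|n|V^2e^{-5p}\le1/4 .
\]

The map $z_n\mapsto(X,\dot X)(nh+\sigma)$ is the composition of three bijections: the shear $v\mapsto v-\sigma\nabla f(x)$, then $x\mapsto x-(\frac{h^2}8-\frac{\sigma^2}2)\nabla f(x)$, and then the shear $x\mapsto x+\sigma v$. Its Jacobian determinant lies in $[(1-h^2/8)^d,1]$, so it is $e^{O(\theta)}$. The map changes $f$ by $\sigma\ip{g_n}{v_n}+O(h^2V^2)$ and the kinetic energy by $-\sigma\ip{g_n}{v_n}+O(h^2V^2)$. Hence it changes $\cH$ by $O(\theta)$.

Consequently $\Psi_t$ maps the restriction of $\mu$ to $\{\cH\le E\}$ to a measure that is at most $3\mu$. It maps the remaining part to a measure that is at most $\mu$. For the last claim, take $\tilde X=x_n$ on the spline, where $|X(t)-x_n|\le hV\le1$, and take $\tilde X=X(t)$ elsewhere.
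\end{proof}

\begin{lemma}\label{lem:entropy}
Under the conditions of Lemma~\ref{lem:cold-energy}, let $\rho$ be $M$-warm for some finite $M$. Then $\rho Q^\circ$ is $4M$-warm, and
\[
\KL(\rho Q^\circ\|\pi)\le\tfrac34\KL(\rho\|\pi)+\tfrac54 .
\]
\end{lemma}
\begin{proof}
Let $z\sim\rho\otimes\cN(0,I_d)$. Let $t\in\R$ be independent of $z$, with density $k(t)=\frac{\sqrt\alpha}4e^{-\sqrt\alpha|t|/2}$. Put $(X,Y)=\Psi_t(z)$. By time reversal, $X$ has law $\bar\rho=\rho Q^\circ$. By Lemma~\ref{lem:cold-energy}, the law of $(X,Y)$ is at most $4M\mu$. This gives the warmness, and it shows that $X$ and $Y$ have finite moments of all orders.

Let $\Gamma=\KL(\rho\|\pi)+\log4$. By Lemma~\ref{lem:cold-energy} and data processing, for each fixed time the law of $\Psi_t(z)$ has relative entropy at most $\Gamma$ with respect to $\mu$. Convexity and the chain rule for relative entropy give
\begin{equation}\label{eq:chain}
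\Gamma_x+\Gamma_v\le\Gamma,\qquad\text{where }\ \Gamma_x=\KL(\bar\rho\|\pi),\quad\Gamma_v=\E\,\KL\big(\mathrm{law}(Y|X)\,\|\,\cN(0,I_d)\big).
\end{equation}

Let $\pi_r$ be $\pi$ conditioned on $\{|y|\le r\}$. Let $\nabla\psi$ map $\bar\rho$ to $\pi_r$ as in (F5), and put $u(x)=\frac12|x|^2-\psi(x)$. For fixed $z$ the path and its first two derivatives are bounded. The function $t\mapsto\psi(X(t))$ is semiconvex, because it is a supremum of functions $\ip{y}{X(t)}-\mathrm{const}$ with $|y|\le r$. Its distributional second derivative is therefore at least its pointwise second derivative. Since $\bar\rho$ has a density, $\psi$ has a second-order expansion at $X(t)$ for almost every $(z,t)$, and there the chain rule applies. We integrate against $k$, use $k''=\frac\alpha4(k-\delta_0)$, and average over $z$. This gives
\begin{equation}\label{eq:virial}
\frac\alpha4\big(\E u(X)-\E u(X(0))\big)\le\E\ip{Y}{(I-\nabla^2\psi(X))Y}+\E\ip{\nabla f(\tilde X)}{\nabla\psi(X)-X}.
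\end{equation}

We bound the three terms, writing $o(1)$ for errors that vanish as $r\to\infty$. Let $u^c(y)=\frac12|y|^2-\psi^*(y)$, where $\psi^*$ is the Legendre transform. Then $u(x)+u^c(y)\le\frac12|x-y|^2$, with equality when $y=\nabla\psi(x)$. Together with (F5), this yields
\[
\E u(X)-\E u(X(0))\ge-\tfrac12W_2^2\big(\mathrm{law}(X(0)),\pi_r\big)\ge-\Gamma/\alpha-o(1).
\]
For $S\succ0$ and $\xi\sim\cN(0,I_d)$ we have $\E e^{\ip{\xi}{(I-S)\xi}/2}=(\det S)^{-1/2}$. Apply the Gibbs variational principle conditionally on $X$, and then the determinant identity in (F5):
\[
\E\ip{Y}{(I-\nabla^2\psi(X))Y}\le2\Gamma_v-\E\log\det\nabla^2\psi(X)=2\Gamma_v-\Gamma_x+\E\big[f(X)-f(\nabla\psi(X))\big]+o(1).
\]
Finally, convexity and smoothness of $f$ give
\[
\ip{\nabla f(\tilde X)}{\nabla\psi(X)-X}\le f(\nabla\psi(X))-f(X)+\tfrac12|X-\tilde X|^2 .
\]
Insert these three bounds in \eqref{eq:virial} and let $r\to\infty$. We get $-\Gamma/4\le2\Gamma_v-\Gamma_x+\frac12$. With \eqref{eq:chain} this gives $\Gamma_x\le\frac34\Gamma+\frac16$, and $\frac34\log4+\frac16<\frac54$.
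\end{proof}

Lemma~\ref{lem:entropy} only brings the relative entropy down to a constant. Because it applies to every initial distribution, it can be amplified to give a warm start up to an arbitrarily small error.

\begin{proposition}[Unadjusted warm start]\label{prop:burnin}
Let $0<\eps\le1/2$ and $\Lambda=\log(ed\kappa\ell/\eps)$. Let $\hat x$ be within distance $1$ of the minimizer $x^*$ of $f$. There are
\[
h=\frac{c}{\Lambda^3\ell\sqrt d},\qquad T=\frac{C\Lambda}{\sqrt\alpha},\qquad K_0=O(\Lambda)
\]
such that $\cN(\hat x,\frac12I_d)\,\hat Q^{K_0}$ is within total variation distance $\eps$ of an $\eps^{-O(1)}$-warm distribution. The number of gradient evaluations is $O(\ell\sqrt{\kappa d}\,\Lambda^5)$.
\end{proposition}
\begin{proof}
Since $\frac\alpha2|x-x^*|^2\le f(x)\le\frac12|x-x^*|^2\le|x-\hat x|^2+1$, the initial distribution is $M_0$-warm with $M_0=e(2\kappa)^{d/2}$. Put $J=\lceil\log_2(2/\eps)\rceil$, $K_1=\lceil4\log(1+\log M_0)\rceil$ and $K_0=K_1+10J$. Take $E=Cd\Lambda$ and $p=\lceil C\Lambda+\log(1/c)\rceil$. For $C$ large and then $c$ small, the conditions of Lemma~\ref{lem:cold-energy} hold.

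We first run the chain $Q^\circ$. By Lemma~\ref{lem:entropy}, after $K_1$ steps its law $\rho$ satisfies $\KL(\rho\|\pi)\le6$. Then $\E_\rho\log_+(\rho/\pi)\le6+1/e$, so the set $\{\rho/\pi\le e^{14}\}$ has $\rho$-measure at least $1/2$. Let $\rho'$ be $\rho$ conditioned on this set, and write $\rho=\frac12\rho'+\frac12\rho''$. The distribution $\rho'$ is $2e^{14}$-warm. The distribution $\rho''$ is at most $2\rho$, so
\[
\KL(\rho''\|\pi)\le\log2+2(6+1/e)<14 .
\]
Ten further steps bring the relative entropy of this part below $6$, and we split it again. After $J$ rounds the unsplit part has mass $2^{-J}\le\eps/2$. The other parts form a mixture of $2e^{14}4^{10J}$-warm distributions.

It remains to compare $Q^\circ$ with $\hat Q$. Convexity gives $f(\frac12(x+x^*))\le\frac12f(x)$, and hence $\E_\pi e^{f/2}\le2^d$. So $\mu(\cH>E)\le2^{3d/2}e^{-E/2}$. With common randomness, the two chains differ within $K_0$ steps with probability at most
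\[
K_0\big(e^{-\sqrt\alpha T/2}+4^{K_0}M_0\,2^{3d/2}e^{-E/2}\big)\le\eps/2 .
\]
The number of gradient evaluations is $O(K_0T/h)$.
\end{proof}

\section{Metropolis-adjusted HMC}\label{sec:adjusted}

We now turn to the adjusted chain, and we again assume only convexity and the Poincar\'e inequality.

\begin{algorithm}[H]
\caption{Markov kernel $Q$ (adjusted leapfrog HMC with random integration time)}
\Input{$x\in\R^d$, step size $h$, maximal number of steps $N$}
Sample $v\sim\cN(0,I_d)$, and sample $n$ uniformly from $\{1,\dots,N\}$\;
Compute $z_n=\Phi^n(x,v)$\;
Return $x_n$ with probability $a_n=\min\{1,e^{\cH(z_0)-\cH(z_n)}\}$, and return $x$ otherwise\;
\end{algorithm}

Since $\Phi$ is reversible and preserves volume, $Q$ is reversible with respect to $\pi$ \cite{Nea11}. In this section, expectations of functions of $z$ are with respect to $\mu$. For a function $\varphi$, $\|\varphi\|_2$ is its norm in $L^2(\mu)$. The Dirichlet form of $Q$ is
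\[
\cE(\varphi)=\frac1{2N}\sum_{n=1}^N\E\big[a_n(\varphi(x_n)-\varphi(x_0))^2\big].
\]

\subsection{Concentration bounds and conservation of energy}

\begin{lemma}\label{lem:good}
Let $L\ge1$, $V=C_1\sqrt d\,L$ and $W=4\omega L$, where $C_1$ is a large constant, and assume \eqref{eq:theta}. There are a set $G$ with $\mu(G^c)\le Ce^{-L}$ and a number $\gamma$ such that every $z\in G$ is regular and satisfies
\[
|\hH(z)-\cH(z)-\gamma|\le C\theta,\qquad|\cH(\Phi(z))-\cH(z)|\le C\theta .
\]
\end{lemma}
\begin{proof}
Each estimate below fails with probability $O(e^{-L})$, and $G$ is the set on which all of them hold.

\emph{The gradient.} We argue as in \cite{LST20}. For a test function $\chi$, (F1) gives
\[
\Var_\pi\big(\chi(\nabla f)\big)\le\E\ip{\nabla\chi(\nabla f)}{\nabla^2f\,\nabla\chi(\nabla f)}\le\E|\nabla\chi(\nabla f)|^2 .
\]
(If $\nabla^2f$ is degenerate, add a vanishing quadratic term to the potential of the measure.) So the law of $\nabla f$ has Poincar\'e constant at most $1$. Also $\E|\nabla f|^2=\E\Delta f\le d$. Put $B_0=(\E|\nabla f|)^2$. By (F2) we may assume $\big||\nabla f|-\sqrt{B_0}\big|\le CL$. Then $|\nabla f|\le V$ and $|B-B_0|\le C\sqrt d\,L^2$.

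\emph{The Laplacian.} For $|t|\le1/2$, the map $x\mapsto x+t\nabla f(x)$ is a diffeomorphism of $\R^d$. Changing variables gives
\[
1=\E\big[e^{f(x)-f(x+t\nabla f(x))}\det(I+t\nabla^2f(x))\big]\ge\E\exp\big(t(\Delta f-B)-t^2(d+B/2)\big).
\]
Apply Markov's inequality with $t=\pm1/(2\sqrt d\,L)$, and use $B\le V^2$. This gives $|\Delta f-B|\le C\sqrt d\,L^2$.

\emph{The velocity.} By (F4) we may assume that $|v|\le V$, that $\|v\|_*\le\omega+\ell\sqrt{2L}\le W$, and that $|A-\Delta f|\le C\sqrt d\,L$. Thus $z$ is regular, and both $A$ and $B$ are within $C\sqrt d\,L^2$ of $B_0$. Since $p^4h^2\sqrt d\,L^2\le\theta$, the first claim follows from \eqref{eq:exp1} with $\gamma=h^2(a+b)B_0$.

\emph{One step.} Fix $x$ with $|\nabla f(x)|\le V$, and let $\delta(v)=\cH(\Phi(x,v))-\cH(x,v)$. From $v_0=q_0+\frac h2g_0$ and $v_1=q_0-\frac h2g_1$ we get
\[
\delta(v)=f_1-f_0-\tfrac12\ip{g_0+g_1}{x_1-x_0}+\tfrac{h^2}8\big(|g_1|^2-|g_0|^2\big).
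\]
Differentiating gives $|\nabla\delta(v)|\le h\big(|x_1-x_0|+\frac{h^2}4|g_1|\big)\le2h^2V$ on the ball $|v|\le V$. Compose the odd part of $\delta$ with the projection onto this ball. The result is an odd, $2h^2V$-Lipschitz function on $\R^d$. By (F4) we may assume that its absolute value is at most $2h^2V\sqrt{2L}=O(\theta)$. At regular points the even part of $\delta$ is $O(\theta^2)$, by \eqref{eq:exp2}.
\end{proof}

The leapfrog map does not preserve $\mu$. However, it nearly does so for as long as the energy error is small, and this is enough to keep the orbit in $G$. A bootstrap of this kind was used for short trajectories in \cite{CGJ23}.

\begin{theorem}[Long-time conservation of energy]\label{thm:energy}
Let $N\ge1$, let $\eta,s\in(0,1/2]$, and let $\Lambda\ge\log(edN/(\eta s))$. Suppose that
\[
h^2\le\frac{c\,\eta}{\Lambda^6\,\omega(\omega+\sqrt d)}
\]
for a sufficiently small constant $c$. Then with probability at least $1-s$ over $z\sim\mu$,
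\[
|\cH(z_n)-\cH(z_0)|\le\eta\quad\text{and}\quad|v_n|,|g_n|\le C\sqrt d\,\Lambda\qquad\text{for all }|n|\le N .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:good} with $L=p=\lceil C\Lambda\rceil$. Then $\theta=O(\Lambda^6h^2\omega(\omega+\sqrt d))=O(c\eta)$. For $C$ large we also have $NV^2e^{-5p}\le\eta/2$ and $2(N+1)\mu(G^c)\le s/2$.

Let $1\le n\le N$, and suppose that $z_0,\dots,z_{n-1}\in G$. Lemmas~\ref{lem:telescope} and~\ref{lem:drift} bound $\hH(z_{n-1})-\hH(z_0)$. Lemma~\ref{lem:good} converts this into a bound for $\cH$, and it also covers the last step. We obtain
\begin{equation}\label{eq:dH}
|\cH(z_n)-\cH(z_0)|\le NV^2e^{-5p}+O(\theta)\le\eta .
\end{equation}
Let $F_n$ be the set of $z$ for which $n$ is the first nonnegative index with $z_n\notin G$. Since $\Phi^n$ preserves volume, \eqref{eq:dH} gives
\[
\mu(F_n)\le e^\eta\mu(\Phi^nF_n)\le2\mu(G^c).
\]
So $z_0,\dots,z_N$ all lie in $G$, except with probability $s/2$. Negative times follow by reversing the velocity.
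\end{proof}

\subsection{A test function}

For a bounded function $\varphi$ on $\R^d$, put
\[
\cD_n=\E(\varphi(x_n)-\varphi(x_0))^2=\cD_{-n}.
\]
For $V\ge1$ let $\cR=\{z:|v|\le V,\ |\nabla f(x)|\le V\}$. We look for a function $u$ whose second difference along the leapfrog orbit is negatively correlated with $\varphi$. The next two lemmas do not use analyticity.

\begin{lemma}\label{lem:test}
Suppose that $h+h^2V\le\eta\le1/5$ and $\mu(\cR^c)\le s$. Let $\varphi$ be bounded, with $\E\varphi=0$. Then there is a function $u$ on $\R^d$ such that $D(z)=(u(x_1)-2u(x_0)+u(x_{-1}))\one_\cR(z)$ satisfies
\begin{gather*}
\|u\|_2\le(1+\eta)^2\alpha^{-1}\|\varphi\|_2,\qquad\|D\|_2\le Ch^2\|\varphi\|_2,\\
h^{-2}\,\E[\varphi D]\le-(1-C\eta)\|\varphi\|_2^2+C\|\varphi\|_2\big(\sqrt{\cD_1}+\sqrt s\,\|\varphi\|_\infty\big).
\end{gather*}
\end{lemma}
\begin{proof}
We may assume $\|\varphi\|_2=1$. Let $\bar z_t=(\bar x_t,\bar v_t)$ be the exact flow from $z$. It has law $\mu$ for every $t$.

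\emph{Step 1: $\varphi$ at scale $h$.} Let $\tilde\varphi(x)=\E[\varphi(x_1)\,|\,x_0=x]$. Jensen's inequality gives $\|\varphi-\tilde\varphi\|_2^2\le\cD_1$. Gaussian integration by parts gives
\[
h\nabla\tilde\varphi(x)=\big(I-\tfrac{h^2}2\nabla^2f(x)\big)\,\E\big[v\,(\varphi(x_1)-\varphi(x))\,\big|\,x\big].
\]
So $h^2\E|\nabla\tilde\varphi|^2\le\cD_1$, by Bessel's inequality. Integrating the derivative of $\tilde\varphi$ along the exact flow, we get
\begin{equation}\label{eq:short}
\|\varphi(\bar x_t)-\varphi(x)\|_2\le3\sqrt{\cD_1}\qquad\text{for }|t|\le h .
\end{equation}

\emph{Step 2: a smoothed Poisson equation.} Let $y=x+h\xi$, where $x\sim\pi$ and $\xi\sim\cN(0,I_d)$ are independent. Let $\nu\propto e^{-U}$ be the law of $y$. Then
\[
\nabla U(y)=\E[\nabla f(x)|y],\qquad\nabla^2U(y)=\E[\nabla^2f(x)|y]-\Cov(\nabla f(x)|y).
\]
The potential of $x$ given $y$ has Hessian $\nabla^2f+h^{-2}I$. So (F1) gives $\Cov(\nabla f|y)\preceq\frac{h^2}{1+h^2}\E[\nabla^2f|y]$, that is,
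\begin{equation}\label{eq:cov}
\Cov(\nabla f(x)|y)\preceq h^2\nabla^2U(y).
\end{equation}
In particular $0\preceq\nabla^2U\preceq I$. Put $\phi(y)=\E[\varphi(x)|y]$. By Step~1 and (F1), $\E\Var(\varphi|y)\le4\cD_1$. This quantity is also at most $1$, so
\begin{equation}\label{eq:phi}
\E\phi(y)^2=1-\E\Var(\varphi|y)\ge1-2\sqrt{\cD_1}.
\end{equation}

By (F3), choose $w\in C_c^\infty$ with $\|\cL_\nu w+\phi\|_{L^2(\nu)}\le h$. Define
\[
u(x)=\E_\xi w(x+h\xi)-\E_\nu w .
\]
By (F2) and (F3), $\|u\|_2\le(\alpha^{-1}+h^2)(1+h)$, which gives the first claim. Next,
\[
\cL_\pi u(x)=\E\big[\cL_\nu w(y)+\ip{\nabla U(y)-\nabla f(x)}{\nabla w(y)}\,\big|\,x\big].
\]
By \eqref{eq:cov} and Bochner's formula for $\nu$, the inner product has $L^2$ norm at most $h(1+h)$. Hence $\|\cL_\pi u+\E[\phi(y)|x]\|_2\le3h$. With \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:Lu}
\|\cL_\pi u\|_2\le2,\qquad\E[\varphi\,\cL_\pi u]\le-1+2\sqrt{\cD_1}+3h .
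\end{equation}
Bochner's formula for $\pi$, together with $0\preceq\nabla^2f\preceq I$, now gives
\begin{equation}\label{eq:boch}
\E\|\nabla^2u\|_F^2+\E|\nabla^2f\,\nabla u|^2\le4 .
\end{equation}
The smoothing also controls $\mathsf m(x)=\sup_{|\zeta|\le h}\|\nabla^2u(x+\zeta)\|$. Indeed,
\[
\nabla^2u(x+\zeta)=\E_\xi\big[\nabla^2w(x+h\xi)\,e^{\ip{\zeta}{\xi}/h-|\zeta|^2/(2h^2)}\big].
\]
By Cauchy--Schwarz, $\mathsf m(x)^2\le e\,\E_\xi\|\nabla^2w(x+h\xi)\|^2$. So $\|\mathsf m\|_2\le\sqrt e\,(1+h)\le2$.

\emph{Step 3: the exact second difference.} Let $\Xi(z)=\ip{v}{\nabla^2u(x)v}-\ip{\nabla f(x)}{\nabla u(x)}$. Then $\E[\Xi|x]=\cL_\pi u$, and $\|\Xi\|_2^2=\|\cL_\pi u\|_2^2+2\E\|\nabla^2u\|_F^2\le12$. Put
\[
\bar D(z)=u(\bar x_h)-2u(x)+u(\bar x_{-h})=\int_{-h}^h(h-|t|)\,\Xi(\bar z_t)\,dt .
\]
Stationarity of the flow and \eqref{eq:short} give
\begin{equation}\label{eq:Dbar}
\|\bar D\|_2\le Ch^2,\qquad\E[\varphi\bar D]=h^2\,\E[\varphi\,\cL_\pi u]+O\big(h^2\sqrt{\cD_1}\big).
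\end{equation}

\emph{Step 4: one leapfrog step.} On $\cR$ we have $|\bar v_t|\le2V$ for $|t|\le h$, by Gr\"onwall's inequality. The position error
\[
\zeta=x_1-\bar x_h=\int_0^h\frac{(h-t)^2}2\,\nabla^2f(\bar x_t)\bar v_t\,dt
\]
then satisfies $|\zeta|\le h^3V\le h$. Therefore $u(x_1)-u(\bar x_h)=\ip{\zeta}{\nabla u(\bar x_h)}+O(h^6V^2\mathsf m(\bar x_h))$ on $\cR$. Inside the integral we split
\[
\ip{\nabla^2f(\bar x_t)\bar v_t}{\nabla u(\bar x_h)}=\ip{\bar v_t}{\nabla^2f(\bar x_t)\nabla u(\bar x_t)}+\ip{\nabla^2f(\bar x_t)\bar v_t}{\nabla u(\bar x_h)-\nabla u(\bar x_t)}.
\]
The vector $\bar v_t$ is standard Gaussian and independent of $\bar x_t$. So by \eqref{eq:boch}, the first term has $L^2$ norm at most $2$. For the same reason, $\nabla u(\bar x_h)-\nabla u(\bar x_t)=\int_t^h\nabla^2u(\bar x_r)\bar v_r\,dr$ has $L^2$ norm at most $2h$. The second term, restricted to $\cR$, thus has $L^2$ norm at most $4hV$. The backward step is symmetric, and we conclude that
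\[
\|D-\bar D\one_\cR\|_2\le C(h^3+h^4V+h^6V^2)\le C\eta h^2 .
\]
Also $|\E[\varphi\bar D\one_{\cR^c}]|\le Ch^2\sqrt s\,\|\varphi\|_\infty$. The remaining claims now follow from \eqref{eq:Lu} and \eqref{eq:Dbar}.
\end{proof}

\subsection{Bounding the Dirichlet form of the adjusted chain}

In place of an $s$-conductance bound, we prove a weak Poincar\'e inequality in the sense of \cite{RW01}.

\begin{lemma}\label{lem:wpi}
There is a constant $\eta>0$ with the following property. Suppose that $Nh\ge4/\sqrt\alpha$ and $h+h^2V\le\eta$, and that the set
\[
\cG'=\{z:\ z_n\in\cR\text{ and }|\cH(z_n)-\cH(z_0)|\le\eta\text{ for all }|n|\le2N\}
\]
satisfies $\mu(\cG')\ge1-s$. Then every bounded $\varphi$ satisfies
\[
\Var_\pi(\varphi)\le C\big(\cE(\varphi)+s\|\varphi\|_\infty^2\big).
\]
\end{lemma}
\begin{proof}
We may assume $\E\varphi=0$. Put $\Upsilon^2=\cE(\varphi)+s\|\varphi\|_\infty^2$. Define $\cG\supseteq\cG'$ in the same way as $\cG'$, but with tolerance $2\eta$ and range $|n|\le N$. For $|n|\le N$, the image of $\one_\cG\,\mu$ under $\Phi^n$ has density
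\[
r_n(z)=\one_\cG(z_{-n})\,e^{\cH(z)-\cH(z_{-n})}
\]
with respect to $\mu$. We have $r_n\le e^{2\eta}$ everywhere. If $z\in\cG'$ then $z_{-n}\in\cG$, so $|r_n-1|\le2\eta$ on $\cG'$.

On $\cG'$ the acceptance probabilities are at least $e^{-\eta}$. This gives $\frac1N\sum_{n=1}^N\cD_n\le C\Upsilon^2$. Moreover, for $1\le n\le N$, the bound on $r_1$ gives
\[
\cD_1\le2\cD_n+2\E(\varphi(x_n)-\varphi(x_1))^2\le2\cD_n+2e^{2\eta}\cD_{n-1}+8s\|\varphi\|_\infty^2 .
\]
Averaging over $n$ shows that $\cD_1\le C\Upsilon^2$.

Let $u$ and $D$ be as in Lemma~\ref{lem:test}. On $\cG$, summation by parts gives
\begin{equation}\label{eq:sum}
u(x_N)-2u(x_0)+u(x_{-N})=\sum_{|n|<N}(N-|n|)\,D(z_n).
\end{equation}
We multiply by $\varphi(x_0)\one_\cG$ and take expectations. For small $\eta$, the left side is at least $-4e^\eta\|\varphi\|_2\|u\|_2\ge-5\alpha^{-1}\|\varphi\|_2^2$. On the right side we replace $\varphi(x_0)$ by $\varphi(x_n)$, and then change variables:
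\begin{align*}
\E[\one_\cG\,\varphi(x_0)D(z_n)]&\le\E[r_n\varphi D]+e^\eta\|D\|_2\sqrt{\cD_n}\\
&\le\E[\varphi D]+C\|D\|_2\big(\eta\|\varphi\|_2+\sqrt s\,\|\varphi\|_\infty+\sqrt{\cD_n}\big)\\
&\le h^2\Big(-(1-C\eta)\|\varphi\|_2^2+C\|\varphi\|_2\big(\Upsilon+\sqrt{\cD_n}\big)\Big).
\end{align*}
The weights in \eqref{eq:sum} add up to $N^2$, and $\sum_{|n|<N}(N-|n|)\sqrt{\cD_n}\le CN^2\Upsilon$. Dividing by $N^2h^2\ge16/\alpha$, we arrive at
\[
\Big(1-C\eta-\frac5{16}\Big)\|\varphi\|_2^2\le C\|\varphi\|_2\,\Upsilon .
\]
This proves the lemma when $\eta$ is small enough.
\end{proof}

\subsection{Mixing time of adjusted HMC}

We consider the lazy chain $\bar Q=\frac12(I+Q)$. The two theorems below are stated for general $\beta$.

\begin{theorem}[Metropolis-adjusted HMC from a warm start]\label{thm:warm}
Let $f$ be convex and $(\beta,\|\cdot\|_*)$-analytic, and let $\pi\propto e^{-f}$ have Poincar\'e constant at most $1/\alpha$. Let $\rho$ be $M$-warm, let $0<\eps\le1/2$, and put $\Lambda=\log(ed\kappa\omega M/\eps)$. There are constants $c,C>0$ such that if
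\[
h=\frac{c}{\Lambda^3\sqrt{\beta\,\omega(\omega+\sqrt d)}},\qquad\frac4{\sqrt\alpha}\le Nh\le\frac{40}{\sqrt\alpha},\qquad K\ge C\log(M/\eps),
\]
then $\|\rho\bar Q^K-\pi\|_{\mathrm{TV}}\le\eps$. A sample therefore costs
\[
O\Big(\sqrt\kappa\,\big(\sqrt\omega\,d^{1/4}+\omega\big)\Lambda^4\Big)
\]
evaluations of $f$ and $\nabla f$.
\end{theorem}
\begin{proof}
Rescale to $\beta=1$. Let $\eta$ be the constant of Lemma~\ref{lem:wpi}, and let $s=c'\eps^2/M^2$ for a small constant $c'$. We have $\log(2edN/(\eta s))\le C\Lambda+\log(1/c)$. So for small $c$, Theorem~\ref{thm:energy} applies with $2N$ steps, and its bound $V$ on $|v_n|$ and $|g_n|$ satisfies $h+h^2V\le\eta$. Hence Lemma~\ref{lem:wpi} applies.

Let $\varphi_k=\rho\bar Q^k/\pi-1$. By reversibility $\varphi_{k+1}=\bar Q\varphi_k$, so $\|\varphi_k\|_\infty\le M$. The operator $\bar Q$ has spectrum in $[0,1]$. Therefore
\[
\|\varphi_{k+1}\|_2^2\le\|\varphi_k\|_2^2-\tfrac12\cE(\varphi_k)\le(1-1/C)\|\varphi_k\|_2^2+sM^2 .
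\]
Iterating gives $\|\varphi_K\|_2^2\le e^{-K/C}M+CsM^2\le\eps^2$. The total variation distance is at most $\|\varphi_K\|_2$, and the cost is $O(KN)$.
\end{proof}

The permitted range of $Nh$ contains the choice $Nh\approx10\pi/\sqrt\alpha$ of \cite{AGS22}. As in that paper, we remove the warm start by running the unadjusted chain first.

\begin{theorem}[Metropolis-adjusted HMC]\label{thm:main}
Let $f$ be $\alpha$-strongly convex and $(\beta,\|\cdot\|_*)$-analytic. Let $0<\eps\le1/2$ and $\Lambda=\log(ed\kappa\ell/\eps)$. Suppose we are given a point within distance $\beta^{-1/2}$ of the minimizer of $f$. Then the unadjusted chain of Proposition~\ref{prop:burnin}, followed by the adjusted chain of Theorem~\ref{thm:warm}, returns a sample within total variation distance $\eps$ of $\pi$. The two phases use
\[
O\big(\ell\sqrt{\kappa d}\,\Lambda^5\big)\qquad\text{and}\qquad O\Big(\sqrt\kappa\,\big(\sqrt\omega\,d^{1/4}+\omega\big)\Lambda^4\Big)
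\]
queries, respectively.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:burnin} with error $\eps/2$. Then apply Theorem~\ref{thm:warm} with error $\eps/2$ and $M=\eps^{-O(1)}$. Markov kernels do not increase total variation distance, so the two errors add. Since $\omega\le\ell\sqrt d$, the logarithm in Theorem~\ref{thm:warm} is $O(\Lambda)$.
\end{proof}

From an arbitrary point $x$, accelerated gradient descent \cite{Nes04} finds the required starting point with $O(\sqrt\kappa\log(2+\kappa\sqrt\beta\,|x-x^*|))$ further queries.

\section{Conclusions and open questions}

For Gaussians, leapfrog HMC accelerates because it conserves a modified Hamiltonian exactly. We have shown that analytic targets have a modified Hamiltonian that is conserved up to an exponentially small error, and that this remains true at the step size $d^{-1/4}$. As a result, the Gaussian bound $\tO(\sqrt\kappa\,d^{1/4})$ holds from a warm start for logistic regression and for analytic convex lattice models. This answers the question of \cite{AGS22} for these targets. By \cite{Bou26b}, the same chain cannot achieve $\sqrt\kappa$ on all logconcave targets with a Lipschitz gradient.

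Our result falls short of the Gaussian one in one respect: the burn-in scales as $\sqrt d$ and not as $d^{1/4}$. Far from equilibrium a single direction may carry a velocity of order $\sqrt d$, and a step of size $d^{-1/4}$ then no longer resolves the nonlinearity. We do not know whether this is a real obstruction for unadjusted leapfrog HMC. We also do not know whether the dependence on $\omega$ is optimal. Finally, it would be interesting to find the exact exponent of $\kappa$ for targets with a fixed finite number of bounded derivatives.

\begin{thebibliography}{CDLLN23}
\small

\bibitem[AGS22]{AGS22} S.~Apers, S.~Gribling and D.~Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv preprint, 2022.

\bibitem[BG94]{BG94} G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.} 74, 1994.

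\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bou26a]{Bou26a} N.~Bou-Rabee. Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.

\bibitem[Bou26b]{Bou26b} N.~Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

\bibitem[BPRSS13]{BPRSS13} A.~Beskos, N.~Pillai, G.~Roberts, J.~M.~Sanz-Serna and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} 19, 2013.

\bibitem[BS17]{BS17} N.~Bou-Rabee and J.~M.~Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint, 2026.

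\bibitem[CDLLN23]{CDLLN23} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.

\bibitem[CFM04]{CFM04} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 2004.

\bibitem[CGJ23]{CGJ23} Y.~Chen, K.~Gatmiry and M.~Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

\bibitem[DKPR87]{DKPR87} S.~Duane, A.~D.~Kennedy, B.~J.~Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B} 195, 1987.

\bibitem[DMS15]{DMS15} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem[EL24]{EL24} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.

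\bibitem[HLW06]{HLW06} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}, 2nd edition. Springer, 2006.

\bibitem[LST20]{LST20} Y.~T.~Lee, R.~Shen and K.~Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. \emph{COLT}, 2020.

\bibitem[LST21]{LST21} Y.~T.~Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

\bibitem[Lu26]{Lu26} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

\bibitem[LW22]{LW22} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem[McC97]{McC97} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem[MSWW26]{MSWW26} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

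\bibitem[Nea11]{Nea11} R.~M.~Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 2011.

\bibitem[Nes04]{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Obe26]{Obe26} S.~Oberd\"orster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305, 2026.

\bibitem[RW01]{RW01} M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.

\bibitem[SH01]{SH01} R.~D.~Skeel and D.~J.~Hardy. Practical construction of modified Hamiltonians. \emph{SIAM J. Sci. Comput.} 23, 2001.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vil03]{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

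\bibitem[YGC26]{YGC26} Reflected proximal dynamics for accelerated high-accuracy log-concave sampling. Preprint, 2026; bound as reported in \cite{ZS26}.

\bibitem[ZAC26]{ZAC26} M.~S.~Zhang, J.~M.~Altschuler and S.~Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741, 2026.

\bibitem[ZS26]{ZS26} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

\end{thebibliography}

\end{document}
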